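# Optimal Haplotype Finishing with Targeted Mate-Pair Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person inherits one chromosome of each pair from each parent, and haplotype assembly asks which variants were inherited together. Mate-pair reads at random positions answer this question above a known coverage. We study how far that coverage falls if the assembler may afterwards order $n^\beta$ reads at positions of its choice, where $n$ is the number of SNPs and $0<\beta<1$. For independent errors at a fixed rate and bounded, aperiodic insert sizes, we give a formula for the optimal coverage. The lower bound holds for any number of adaptive rounds, and two rounds attain it. When the mean separation of a mate-pair is less than two SNPs, one round is strictly worse. So is any number of rounds of targeted reads whose reach is polynomially below $n^{1-\beta}$. As $\beta\to1$, the formula tends to the least coverage possible for any adaptive choice of mate-pairs.

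## I. Introduction

The two copies of a human chromosome differ mainly at isolated sites called single nucleotide polymorphisms (SNPs). The *haplotype* records which alleles at these sites share a copy. A *mate-pair read* samples two sites from the same copy, without saying which copy it is. It therefore gives a noisy observation of the parity of two SNPs.

Kamath, Şaşoğlu and Tse [1] determined how many randomly placed, or *shotgun*, mate-pairs are needed to assemble $n$ SNPs. Suppose each parity is misread with probability $\theta$, and the separation $W$ of the two SNPs is bounded and aperiodic with mean $\mu$. The answer is asymptotically

$$\frac{n\log n}{\min\{\mu,2\}\,I},\qquad I=1-2\sqrt{\theta(1-\theta)}. \tag{1}$$

All logarithms are natural. The minimum reflects two kinds of error. A *flip* changes a few nearby SNPs and accounts for the $2$. A *switch* changes every SNP beyond some point and accounts for $\mu$.

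A sequencing project need not stop at shotgun reads. It can inspect the data and resequence chosen positions, a step known as *finishing*. Targeted reads are expensive, and each round of them is a new experiment. One would like to know what a small number of them can buy, and how many rounds are needed.

In this paper we answer both questions in the model of [1], for fixed $0<\theta<1/2$. Put

$$\psi(s)=1-\theta^s(1-\theta)^{1-s}-\theta^{1-s}(1-\theta)^s,\qquad g(u,v)=\min_{0<s\le 1/2}\frac{v+su}{\psi(s)}.$$

With $n^\beta$ targeted reads, $0<\beta<1$, the number of shotgun reads needed is asymptotically $c_1(\beta)\,n\log n$ for one round. It is $c_2(\beta)\,n\log n$ for two rounds or any larger number. Here

$$c_1(\beta)=\frac{g(\beta,1-\beta)}{\min\{\mu,2\}},\qquad c_2(\beta)=\max\left\{\frac{g(\beta,1-\beta)}{2},\ \frac{g(\beta/2,1-\beta)}{\mu}\right\}. \tag{2}$$

Flips and switches enter (1) in the same way, but finishing separates them. One long-range parity detects a switch anywhere between its ends, so switches can hide only in pairs. This replaces $\beta$ by $\beta/2$. A detected switch must still be located, which takes a second round. Thus $c_2<c_1$ exactly when $\mu<2$. The gain survives if targeted reads reach across $n^\rho$ SNPs with $\rho>1-\beta$, and it vanishes if $\rho<1-\beta$.

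As $\beta\to1$, $c_2(\beta)$ tends to $1/(2J)$, where $J=(1-2\theta)\log\frac{1-\theta}{\theta}$. We show that this constant cannot be beaten even when every read is placed adaptively. Choosing read positions can therefore improve (1) by the factor $2J/(I\min\{\mu,2\})>4$, and by no more.

We also treat non-uniform coverage with bounded separations and rates of order $\log n$. There we find the number of error-free targeted reads needed, to within a factor of about $\log^2 n$, and two rounds again suffice. For arbitrary read rates, we characterize that number up to a factor $O(\log^2 n)$ and an arbitrarily small relative increase in coverage. This last result makes no claim about rounds or running time.

Earlier coverage results [1]–[4] concern reads whose positions do not depend on the data. The closest work on targeted queries is that of Gadde, En Gad, Avestimehr and Ortega [5]. They query the least reliable vertices of a stochastic block model and obtain upper and lower bounds with different exponents. Chien, Tulino and Llorca [6] give query algorithms for a geometric block model. Basu et al. [7] separate targeted from uniform queries in a block model. Our one-round scheme follows the idea of [5]. Its analysis is an instance of Forney's trade-off between erasures and undetected errors [8], which was applied to convolutional codes in [9]. The constant $J$ is the usual one from sequential testing [10]. The main new points here are the halved exponent for switches, its matching lower bound, and the roles of rounds and reach.

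## II. Shotgun Reads and Targeted Reads

As in [1], all SNPs are heterozygous and all reads are aligned. Let $S_1,\dots,S_n\in\{0,1\}$ be the alleles on one copy. The haplotype is equivalent to the vector $L$ of parities $L_i=S_i\oplus S_{i+1}$, $1\le i<n$. A read on the pair $a<b$ reports $S_a\oplus S_b$. If each base is misread independently with probability $p\in(0,1/2)$, the report is wrong with probability $\theta=2p(1-p)$.

A *library* is an array of known rates $\lambda_{ab}$. Each pair $(a,b)$ receives an independent $\mathrm{Poiss}(\lambda_{ab})$ number of shotgun reads. The *uniform library with coverage $c$* has

$$\lambda_{ab}=c\,P(W=b-a)\log n,$$

where $W$ has a fixed law on $\{1,\dots,w\}$ whose support has greatest common divisor $1$.

A *targeted read* is a read on a chosen pair $(a,b)$, and its *reach* is $b-a$. A *round* is a batch of targeted reads, chosen using the shotgun reads and all earlier rounds. A strategy *succeeds* if it outputs $L$ with probability tending to $1$, uniformly in $L$. It *fails* if this probability tends to $0$ for uniformly random $L$. A coverage is *optimal* if some strategy succeeds at every larger constant and all strategies fail at every smaller one. In lower bounds we condition on the strategy's own randomness.

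We call an error-free targeted read a *query*. A query can simulate a targeted read. Conversely, the majority of $O(\log n)$ simultaneous targeted reads answers a query with error probability at most $n^{-2}$.

Without noise and with $W=1$, finishing is simple. About $n^{1-c}$ parities are never read, and each costs one query, so the optimal coverage is $1-\beta$. With noise, the assembler does not know where its errors are.

To describe what it does know, let $\kappa=\log\frac{1-\theta}{\theta}$. Suppose the reads that distinguish the truth from some alternative have total rate $\lambda$. The log-likelihood ratio in favour of the truth is $X=\kappa(N^+-N^-)$, where $N^+\sim\mathrm{Poiss}((1-\theta)\lambda)$ and $N^-\sim\mathrm{Poiss}(\theta\lambda)$ are independent. Hence $\mathbb E e^{-sX}=e^{-\lambda\psi(s)}$. The function $\psi$ is concave and symmetric about $1/2$, with $\psi(0)=0$, $\psi'(0)=J$ and $\psi(1/2)=I$. For $y\ge0$, define

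$$Q(\lambda,y)=\min_{0\le s\le1/2}e^{sy-\lambda\psi(s)}.$$

This is at most $1$, nonincreasing in $\lambda$ and nondecreasing in $y$.

**Lemma II.1.** For all $\lambda,y\ge0$:

(a) $P(X\le y)\le Q(\lambda,y)$ and $P(X\le-y)\le e^{-y}Q(\lambda,y)$.

(b) $\mathbb E\big[e^{-X/2}\mathbf 1\{|X|>y\}\big]\le2e^{-y/2}Q(\lambda,y)$.

(c) $P(|X|\le y+\kappa)\ge c_\theta\,Q(\lambda,y)/(1+\lambda)$, where $c_\theta>0$ depends only on $\theta$.

*Proof.* See Appendix A. ∎

For fixed $u\ge0$ and $t,v>0$, the definition of $g$ gives

$$n^v\,Q(t\log n,u\log n)=n^{\gamma},\quad\text{with }\gamma<0\text{ if }t>g(u,v)\text{ and }\gamma>0\text{ if }t<g(u,v). \tag{3}$$

## III. Shotgun Reads Covering Adjacent SNPs

Consider first $W=1$. Under a uniform prior, the parities are independent given the shotgun reads, and an error in any one of them is a switch. Finishing then amounts to guessing independent bits with the help of interval sums. We state the limits of this game in a form that also serves later. Write $1_D$ for the indicator vector of a set $D$ of indices.

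**Lemma III.1.** Let $D_1,\dots,D_N$ be nonempty sets of indices with $\max D_k<\min D_{k+1}$. Let $L=L^0\oplus\bigoplus_k b_k1_{D_k}$, where $L^0$ is known. Suppose the bits $b_k$ are independent and take each value with probability at least $\eta$. A strategy with $m$ queries outputs $L$ with probability at most

(a) $(1-\eta)^{N-2m}$, if all $|D_k|$ are even;

(b) $(1-\eta^2)^{\lfloor N/2\rfloor-2m}$, if all $|D_k|$ are odd;

(c) $(1-\eta/2)^{\lfloor N/2\rfloor-2m}$, if all $|D_k|$ are odd and the queries are fixed in advance.

*Proof.* Set $S_1=0$ and let a query reveal both $S_a$ and $S_b$. This can only help.

(a) The bit $b_k$ affects $S_j$ only when $\min D_k<j\le\max D_k$. These intervals are disjoint, so the queries can be answered by inspecting at most $2m$ bits. However those bits are chosen, the others keep their product law given the transcript. The bound follows.

For (b) and (c), group the sets into consecutive pairs $(D,D')$, with bits $(b,b')$, and reveal any leftover bit. Outside the interval $\min D<j\le\max D'$, the allele $S_j$ depends on the pair only through $b\oplus b'$. These intervals are again disjoint.

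(b) Reveal every sum $b\oplus b'$. Each pair retains one independent bit, whose two values have conditional probability at least $\eta^2$. Now argue as in (a).

(c) At least $\lfloor N/2\rfloor-2m$ of the intervals contain no queried SNP, and this set of intervals does not depend on the bits. For these pairs the answers reveal at most the sums. Relabel so that $0$ is the likelier value of each bit. The outcomes $(1,0)$ and $(0,1)$ have the same sum, and each has probability at least $\eta/2$. The best guess for a pair is thus wrong with probability at least $\eta/2$, and the pairs are independent. ∎

So one round of $m$ queries is defeated if the number of parities with $|X|\le\log m$ is much larger than $m$. To defeat an adaptive strategy in this way, we need that many parities with $|X|\le\frac12\log m$. Both obstructions are tight.

**Theorem III.2.** For the uniform library with $W=1$ and $n^\beta$ targeted reads, $0<\beta<1$, the optimal coverage is $g(\beta,1-\beta)$ with one round. With two or more rounds it is $g(\beta/2,1-\beta)$.

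*Proof.* This is the case $\mu=1$ of Theorem IV.6 below, since $\frac12g(\beta,1-\beta)=g(\frac\beta2,\frac{1-\beta}2)\le g(\frac\beta2,1-\beta)$. ∎

## IV. Shotgun Reads Covering Non-Adjacent SNPs

Next we allow larger separations, which make the parities dependent. Our arguments do not need uniform rates. Fix $w$, constants $0<C_1\le C_2$, and a set $\mathcal W\subseteq\{1,\dots,w\}$ with greatest common divisor $1$. Call a library *local* if

- $\lambda_{ab}=0$ for $b-a>w$;
- $\lambda_{ab}\le C_2\log n$ for all pairs;
- $\lambda_{ab}\ge C_1\log n$ for $b-a\in\mathcal W$.

Uniform libraries are local. Throughout this section the library is local, and implied constants may depend on $w,C_1,C_2,\theta$.

### A. Flips and switches

An *error pattern* is a set $D\subseteq\{1,\dots,n-1\}$. The pair $(a,b)$ *sees* $D$ if $|D\cap[a,b-1]|$ is odd. Let $\lambda(D)$ be the total rate of the pairs that see $D$. Let $X_D$ be the shotgun log-likelihood of $L$ minus that of $L\oplus1_D$. It is distributed as $X$ with rate $\lambda(D)$.

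Two patterns are *separated* if they are at distance at least $w$. No read involves both of them. So for pairwise separated patterns the variables $X_D$ are independent, and they add under union.

A *detour* is a nonempty pattern whose consecutive elements differ by less than $w$. Detours are the error events of the convolutional code in [1]. Every pattern splits uniquely into pairwise separated detours. A detour is a *flip* if its size is even and a *switch* if its size is odd. Its *span* is $\max D-\min D+1$.

**Lemma IV.1.** There is a constant $K\ge2$ such that, for large $n$, the sum of $e^{-I\lambda(D)}$ over detours of span greater than $K$ is at most $n^{-2}$.

*Proof.* The Fine–Wilf theorem [11] says that a word of length at least $d+d'$ with periods $d$ and $d'$ has period $\gcd(d,d')$. Take $2w+1$ consecutive SNPs, join those whose separation is in $\mathcal W$, and label each SNP by its component. This word has every period in $\mathcal W$, so it has period $1$. The graph is therefore connected.

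It follows that if a run of $2w$ indices meets $D$, then some pair within that run has separation in $\mathcal W$ and sees $D$. A detour of span $\ell$ meets $\lfloor\ell/2w\rfloor$ disjoint runs, so $\lambda(D)\ge C_1\lfloor\ell/2w\rfloor\log n$. There are at most $n2^\ell$ such detours. Summing over $\ell>K$ gives the claim for large enough $K$. ∎

Call a detour *short* if its span is at most $K$, and *long* otherwise. Each index lies in $O(1)$ short detours, and each of them has $\lambda(D)=O(\log n)$. Let $\mathcal A$ be the event that

$$X_D>3\log n\ \text{ for all long }D,\qquad X_D\ge-2\log n\ \text{ for all short }D.$$

By Lemmas II.1(a) and IV.1, $P(\mathcal A)\to1$. Finishing is governed by the two sums

$$F_1(m)=\sum_{\text{detours }D}Q(\lambda(D),\log m),$$

$$F_2(m)=\sum_{\text{flips }D}Q(\lambda(D),\log m)+\sum_{\text{switches }D}Q\big(\lambda(D),\tfrac12\log m\big).$$

Long detours contribute at most $\sqrt m\,n^{-2}$ to either sum.

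### B. One round

Suppose the candidates for the haplotype form a coset $L\oplus\mathcal V$, where $\mathcal V$ is a linear space of patterns. Let $\hat L$ be a candidate of maximum shotgun likelihood. The *reliability* $\Gamma_i$ is the loss in log-likelihood from $\hat L$ to the best candidate that differs from it at $i$. It is $\infty$ if there is no such candidate. This is the soft output of Viterbi decoding, in the spirit of [12].

Call a subfamily of $\mathcal V$ a family of *moves* if every pattern in $\mathcal V$ is a union of pairwise separated moves.

**Lemma IV.2.** For any family of moves:

(a) If $\Gamma_i\le y$, then $i$ lies in a move $M$ with $X_M\le y$.

(b) If $M$ is a move in a decomposition of $\hat L\oplus L$, then $X_M\le0$, and $\Gamma_i\le-X_M$ for all $i\in M$.

*Proof.* Removing a move $M$ from the error pattern of a candidate gives another candidate, and adds $X_M$ to the log-likelihood. Applied to $\hat L$, this proves (b).

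For (a), either $\hat L$ or its best competitor at $i$ is wrong at $i$. That candidate is within $y$ of the maximum. Removing its move that contains $i$ cannot take it above the maximum, so $X_M\le y$. ∎

In the next two lemmas we may assume $m\le n$, since otherwise we can query every parity. We write $x=\log m$.

**Lemma IV.3.** If $F_1(m)=o(m)$, then one round of at most $m$ queries of reach $1$ succeeds.

*Proof.* Take all haplotypes as candidates and the detours as moves. Query every $L_i$ with $\Gamma_i\le x$, and correct $\hat L$ at those indices.

On $\mathcal A$, Lemma IV.2(a) bounds the number of queries by $K$ times the number of detours with $X_D\le x$. The latter has mean at most $F_1(m)=o(m)$. By Lemma IV.2(b), every error is corrected unless some detour has $X_D<-x$. By Lemma II.1(a), this has probability at most $F_1(m)/m\to0$. ∎

### C. Two rounds

**Lemma IV.4.** If $m\to\infty$ and $F_2(m)=o(m)$, then two rounds with at most $m$ queries in total succeed. Their reach can be limited to any integer $R$ with $n/R=o(m)$.

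*Proof.* For each short detour put $q_D=Q(\lambda(D),x/2)$, and place this mass at the index $\min D$. The total mass is at most $F_2(m)$.

Scan the indices from left to right. Declare the current index an *anchor* if it is a multiple of $R$, or if the mass met since the last anchor now exceeds $1$. The maximal runs of other indices are called *blocks*. Each block has mass at most $1$. The numbers of anchors and of blocks are at most

$$H=F_2(m)+n/R+1=o(m).$$

*First round.* Compute $\hat L$ and the reliabilities with all haplotypes as candidates. Let $U$ consist of the indices at distance less than $w$ from an anchor or from an index with $\Gamma_i\le x/2$. Query $L_i$ for every $i\in U$. Also query the sum of the parities in each block, which takes one query of reach at most $R$ per block. By Lemmas IV.2(a) and II.1(a), the expected number of queries on $\mathcal A$ is $O(H)$.

*Second round.* Recompute the estimate and the reliabilities among the haplotypes consistent with the answers. Query every parity whose new reliability is at most $x$, and correct the new estimate there.

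The patterns consistent with the first round are those that avoid $U$ and meet every block in an even number of indices. No detour of such a pattern straddles an anchor. Each block therefore contains an even number of its switches. So as moves we may take the flips that avoid $U$, together with the unions of two separated switches that avoid $U$ and lie in one block.

On $\mathcal A$, a move involving a long detour has $X_M>\log n\ge x$, and every other move has at most $2K$ indices. By Lemma IV.2 and Markov's inequality, it suffices to prove two estimates for these other moves, on $\mathcal A$:

$$\mathbb E\,\#\{M:X_M\le x\}=O(H),\qquad P(\exists M:X_M<-x)=O(H/m). \tag{4}$$

For flips, (4) follows from Lemma II.1(a) and the definition of $F_2$.

Next consider two switches $D,D'$ at distance less than $2K+3w$. If $\lambda(D)\le\lambda(D')$, then

$$Q(\lambda(D)+\lambda(D'),x)\le Q(2\lambda(D),x)=q_D^2\le q_D.$$

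Each $D$ has $O(1)$ such partners, so Lemma II.1(a) again gives (4).

There remain the *distant* pairs, for which we need the effect of the first round. We claim that, on $\mathcal A$, every short detour $D$ avoiding $U$ has a short detour $D^*$, not separated from $D$, with

$$X_{D^*}\le X_D\qquad\text{and}\qquad|X_{D^*}|>x/2. \tag{5}$$

If $|X_D|>x/2$, take $D^*=D$. Otherwise let $\Delta$ be the error pattern of the first estimate $\hat L$. If $D$ were separated from $\Delta$, then $\hat L\oplus1_D$ would fall short of the maximum log-likelihood by $X_D\le x/2$. This would put $D$ inside $U$. So $D$ is not separated from some detour $D^*$ of $\Delta$.

By Lemma IV.2(b), $X_{D^*}\le0$, so $D^*$ is short. If $X_{D^*}\ge-x/2$, the same lemma gives $\Gamma_i\le x/2$ throughout $D^*$, and $D$ would meet $U$. Hence $X_{D^*}<-x/2\le X_D$, which proves (5).

Now put $V_D=e^{-X_D/2}\mathbf 1\{|X_D|>x/2\}$. By Lemma II.1(b), $\mathbb EV_D\le2m^{-1/4}q_D$. Define

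$$Z=\sum_{\text{blocks }B}\ \sum_{D,D'}V_DV_{D'},$$

where $D,D'$ range over separated short detours lying within distance $K+w$ of $B$. The range of summation is deterministic, and the two factors in each term are independent. The detours near one block have total mass $O(1)$, because every $q_D\le1$. Therefore

$$\mathbb EZ=O(H/\sqrt m).$$

For a distant move $D\cup D'$, the detours $D^*$ and $D'^*$ are separated and lie within distance $K+w$ of its block. Each short detour serves as $D^*$ for $O(1)$ detours $D$. So (5) gives, for a constant $C$,

$$\sum_{\text{distant }M}e^{-X_M/2}\le CZ.$$

The number of distant moves with $X_M\le x$ is thus at most $C\sqrt m\,Z$, which has mean $O(H)$. A distant move with $X_M<-x$ forces $CZ>\sqrt m$, which has probability $O(H/m)$. This proves (4). ∎

**Remark 1.** Given the read counts and the anchors, both strategies take $O(n)$ arithmetic operations. The reliabilities come from one forward and one backward pass over the trellis of [1]. In the second round the state carries one extra bit, the running sum within the current block.

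### D. Any number of rounds

**Lemma IV.5.** Let $m\ge1$. If $F_1(m)/(m\log n)\to\infty$, then every one-round strategy with $m$ queries fails. If $F_2(m)/(m\log n)\to\infty$, then every strategy with $m$ queries fails, however many rounds it uses.

*Proof.* Let $r\in\{1,2\}$ indicate the hypothesis in force. Classify the short detours by their shape up to translation and by $\min D$ modulo $K+w$. There are $O(1)$ classes. Within a class, the detours are pairwise separated, are ordered from left to right, and are all flips or all switches.

Some class $\mathcal D$ contributes $\Omega(F_r(m))$ to $F_r(m)$. Let $y$ be the second argument of $Q$ in its terms. Thus $y=\frac12\log m$ if $r=2$ and $\mathcal D$ consists of switches, and $y=\log m$ otherwise.

Draw $L$ uniformly and reveal its coset modulo the span of $\{1_D:D\in\mathcal D\}$. Write $L=L^0\oplus\bigoplus_D b_D1_D$ for a fixed representative $L^0$ of the coset. The shotgun likelihood factors over the bits $b_D$. Given the coset and the shotgun reads, these bits are therefore independent, and the log-odds of $b_D$ has the known magnitude $|X_D|$.

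Call $D$ *doubtful* if $|X_D|\le y+\kappa$. A doubtful bit takes each value with posterior probability at least $\eta=\frac12e^{-y-\kappa}$. Detours in $\mathcal D$ are doubtful independently. By Lemma II.1(c), the number $N$ of doubtful detours has mean $\Omega(F_r(m)/\log n)$. Chebyshev's inequality gives $N/m\to\infty$ in probability.

Reveal all other bits and apply Lemma III.1. For flips use part (a), with $\eta=\Omega(1/m)$. For switches and $r=2$ use part (b), with $\eta^2=\Omega(1/m)$. For switches and $r=1$, the shotgun reads fix the queries, so use part (c) with $\eta=\Omega(1/m)$. In each case the probability of a correct output tends to $0$. ∎

### E. The optimal coverage

**Theorem IV.6.** Consider a uniform library with $\mathbb E W=\mu$, and $n^\beta$ targeted reads with $0<\beta<1$.

(a) With one round, the optimal coverage is $c_1(\beta)$, and reach $1$ attains it.

(b) With two rounds, or any larger number, it is $c_2(\beta)$. Reach $n^\rho$ attains it for every $\rho>1-\beta$.

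(c) If the reach is at most $n^\rho$ with $0\le\rho<1-\beta$, it is $c_1(\beta)$ for every positive number of rounds. This holds even if a targeted read reports all parities between its ends without error.

*Proof.* Enlarging $w$ if necessary, assume $w\ge2$. Consider a short detour $D$ at distance at least $w$ from both ends. Let $e_j=|D\cap[1,j-1]|\bmod2$ be the change it makes to $S_j$. The pairs of separation $d$ that see $D$ correspond to changes of $e$ along the residue classes modulo $d$.

For a flip, some class has at least two changes, so $\lambda(D)\ge2c\log n$. Equality holds for $D=\{i,i+1\}$. For a switch, each of the $d$ classes has a change, so $\lambda(D)\ge\mu c\log n$. Equality holds for $D=\{i\}$. This is the free distance calculation of [1], with the two types kept apart.

Long detours and detours near the ends contribute $O(1)$. Hence, for $m=n^\beta$ and $r\in\{1,2\}$,

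$$F_r(m)=\Theta\Big(nQ(2c\log n,\beta\log n)+nQ\big(\mu c\log n,\tfrac\beta r\log n\big)\Big)+O(1).$$

By (3), $F_r(m)/m$ is polynomially large if $c<c_r(\beta)$ and polynomially small if $c>c_r(\beta)$. Lemma IV.5 now gives the lower bounds in (a) and (b).

If $c>c_r(\beta)$, then also $c>c_r(\beta')$ for $\beta'<\beta$ close enough to $\beta$. In (b), take also $\beta'>1-\rho$. Apply Lemma IV.3 or IV.4 with $n^{\beta'}$ queries, and answer each by $O(\log n)$ targeted reads. This gives the upper bounds.

It remains to prove the lower bound in (c). Let $c<c_1(\beta)$. Repeat the proof of Lemma IV.5 with $y=\log m$, using interior translates of whichever of $\{i\}$ and $\{i,i+1\}$ has the smaller rate. By (3) and Lemma II.1(c), each is doubtful with probability at least $n^{\beta-1+2\gamma}$, for some $0<\gamma<1-\beta-\rho$.

Cut the indices into cells of length $\lceil n^{1-\beta-\gamma}\rceil$. With probability tending to $1$, every full cell contains a doubtful detour. Keep one in each full cell and reveal all other bits. There remain $N=\Theta(n^{\beta+\gamma})$ independent bits, with $\eta=\Omega(n^{-\beta})$. A window of at most $n^\rho$ parities meets at most two cells, so it depends on at most two of these bits. As in Lemma III.1(a), the output is correct with probability at most $(1-\eta)^{N-2m}\to0$. ∎

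**Remark 2.** Let $\mu<2$, and let the coverage be $1-\epsilon$ times the threshold (1), for small fixed $\epsilon>0$. By Lemma IV.2(b), the maximum-likelihood estimate is wrong at no more than $n^{\epsilon+o(1)}$ parities, with high probability. Expanding $\psi$ at $1/2$ gives $g(u,v)=(v+u/2)/I+O(u^2)$ for $v$ near $1$. Repairing these errors therefore takes $n^{2\epsilon+O(\epsilon^2)}$ targeted reads in one round. It takes $n^{4\epsilon/3+O(\epsilon^2)}$ in two or more rounds.

**Remark 3.** For $W=1$ and $p=0.01$, the constant in (1) is about $1.39$. With $\sqrt n$ targeted reads it falls to about $1.00$ for one round and $0.85$ for two. As $\beta\to1$, these values tend to about $0.27$ and $0.13$.

## V. Non-Uniform SNP Coverage

SNPs are unevenly spaced, so some pairs receive fewer reads than others. The lemmas of Section IV already allow for this. It remains only to solve their conditions for the budget.

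Each $F_r$ is continuous and nondecreasing. Since $s\le1/2$ in the definition of $Q$, the ratio $F_r(m)/\sqrt m$ is nonincreasing. Let $m_r$ be the least real $m\ge1$ with $F_r(m)\le m$.

**Theorem V.1.** Consider any sequence of local libraries and a budget of $m\ge1$ queries.

(a) One round succeeds if $m/m_1\to\infty$. Every one-round strategy fails if $m=o(m_1/\log^2n)$.

(b) Two rounds succeed if $m/m_2\to\infty$. Every strategy fails if $m=o(m_2/\log^2n)$.

*Proof.* If $m\ge m_r$, then $F_r(m)\le\sqrt{m\,m_r}$. If $1\le m<m_r$, then $F_r(m_r)=m_r$, so $F_r(m)\ge\sqrt{m\,m_r}$. Apply Lemmas IV.3–IV.5. ∎

**Example 1.** Take $w=1$, so that the detours are the single indices. Fix $0<\alpha<1$ and $\alpha/(2J)<t\le\alpha/J$. Give $\lceil n^\alpha\rceil$ poorly covered parities the rate $t\log n$, and give all others the rate $(\log n)/I$.

Since $\psi(s)\le Js$, we have $Q(t\log n,\alpha\log n)=1$, and so $m_1\ge n^\alpha$. Up to logarithmic factors, one round can do no better than query every poorly covered parity. Since $tJ>\alpha/2$, a small value of $s$ gives $F_2(n^\alpha)\le n^{\alpha-\gamma}$ for some $0<\gamma<\alpha$. Hence $m_2\le n^{\alpha-\gamma}$, and two rounds need polynomially fewer queries.

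## VI. Arbitrary Libraries

Finally we drop all conditions on the rates and ask whether some other design could do better. For a set $A$ of SNPs, let $X[A]$ be the log-likelihood ratio between the truth and the haplotype obtained by changing the alleles in $A$. We will use the following bound, valid for any strategy under the uniform prior:

$$P(\text{correct output})\le\eta+P(\text{the truth has posterior probability}>\eta). \tag{6}$$

It holds because an output of posterior probability at most $\eta$ is correct with conditional probability at most $\eta$.

**Theorem VI.1.**

(a) Let $0<\beta<1$ and $c<g(\beta,1-\beta)/2$. For any library of total rate at most $cn\log n$, every strategy with $n^\beta$ queries fails.

(b) Let $c<1/(2J)$. Every strategy with at most $cn\log n$ noisy mate-pair reads fails, even if it chooses each read after seeing all the previous ones.

*Proof.* (a) Choose $t$ with $2c<t<g(\beta,1-\beta)$. At least $(1-2c/t)n$ SNPs have total incident rate at most $t\log n$. Keep each of them independently with probability $1/\log^2n$. Then discard those whose rate to the other kept SNPs exceeds $1$. By Markov's inequality, some outcome leaves a set $B$ of size $\Omega(n/\log^2n)$.

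For $v\in B$, consider the part of $X[\{v\}]$ that comes from reads joining $v$ to SNPs outside $B$. These parts are independent. By Lemma II.1(c) and (3), with high probability at least $n^{\beta+\gamma}$ of them are at most $\beta\log n+\kappa$, for some $\gamma>0$.

A Poisson variable of mean at most $1$ is at least $k$ with probability at most $1/k!$. So with high probability, reads inside $B$ contribute $o(\log n)$ to every $X[\{v\}]$. At most $2n^\beta$ SNPs are queried, and changing any other SNP preserves every answer. The truth therefore has posterior probability at most $n^{-\gamma+o(1)}$, and (6) applies.

(b) Assume that exactly $\lfloor cn\log n\rfloor$ reads are taken. Let $\xi_k=1$ if the $k$th read is correct, and $\xi_k=-1$ otherwise. These signs are i.i.d. whatever positions are chosen, and $\kappa\,\mathbb E\xi_k=J$. The rule for choosing positions cancels from likelihood ratios. Each read covers two SNPs, so with high probability

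$$\sum_vX[\{v\}]=2\kappa\sum_k\xi_k=(2cJ+o(1))\,n\log n.$$

By Jensen's inequality, $\sum_ve^{-X[\{v\}]}\ge n^{1-2cJ-o(1)}\to\infty$. Now apply (6). ∎

**Remark 4.** By (a), uniform libraries with $\mu\ge2$ are optimal among all libraries, for every $\beta$. Also, $g(u,v)\to u/J$ as $v\to0$: use $\psi(s)\le Js$ in one direction and $s=\sqrt v$ in the other. So $c_2(\beta)\to1/(2J)$ as $\beta\to1$. Every uniform library, followed by two rounds, thus comes arbitrarily close to the limit in (b).

The proof of (a) exhibits alternatives that the queries never touch. We now show that this is essentially the only obstruction, for every library. Call a set $T$ of SNPs a *$\delta$-certificate* if the shotgun reads satisfy

$$\sum_{A\ne\emptyset,\ A\cap T=\emptyset}e^{-X[A]}\le\delta.$$

The set $T$ may be chosen with knowledge of the true haplotype. Say that a sequence of libraries is *$m$-certifiable* if, for some $\delta_n\to0$, a $\delta_n$-certificate of size at most $m$ exists with probability tending to $1$.

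**Theorem VI.2.** Let $\lambda$ be any sequence of libraries, and let $m\ge1$.

(a) If a strategy with $m$ queries succeeds, then $\lambda$ is $(2m+1)$-certifiable.

(b) If $\lambda$ is $m$-certifiable and $0<\epsilon\le1$ is fixed, then $O(\epsilon^{-1}m\log^2n)$ adaptive queries succeed for the library $(1+\epsilon)\lambda$.

*Proof.* See Appendix B. ∎

**Remark 5.** The strategy in (b) may use many rounds and is not claimed to be efficient. We do not know whether two rounds suffice, up to a factor $n^{o(1)}$ in the budget, for all libraries.

## Appendix

### A. Poisson estimates

We prove Lemma II.1. Let $s\in[0,1/2]$ attain the minimum defining $Q(\lambda,y)$. Both $e^{-sX}$ and $e^{-(1-s)X}$ have mean $e^{-\lambda\psi(s)}$. Markov's inequality applied to each of them gives (a). Part (b) follows by taking expectations in

$$e^{-X/2}\mathbf 1\{|X|>y\}\le e^{-(1/2-s)y}\big(e^{-sX}+e^{-(1-s)X}\big).$$

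For (c), put $a=\lambda(1-\theta)e^{-s\kappa}$ and $b=\lambda\theta e^{s\kappa}$. Then $a+b\le\lambda$ and $\kappa(a-b)=\lambda\psi'(s)$. Since $\psi'(1/2)=0$, the optimality of $s$ gives $0\le\lambda\psi'(s)\le y$, with equality on the right unless $s=0$.

On the event $\{N^+=\lfloor a\rfloor,\ N^-=\lfloor b\rfloor\}$ we thus have $|X|\le y+\kappa$ and $sX\ge sy-\kappa$. The probability of this event is

$$e^{sX-\lambda\psi(s)}\,P\big(\mathrm{Poiss}(a)=\lfloor a\rfloor\big)\,P\big(\mathrm{Poiss}(b)=\lfloor b\rfloor\big).$$

The first factor is at least $e^{-\kappa}Q(\lambda,y)$. By Stirling's formula, each of the other two is at least a constant times $(1+\lambda)^{-1/2}$. ∎

### B. Proof of Theorem VI.2

(a) Let $T$ consist of SNP $1$ and all queried SNPs. Changing a nonempty set $A$ disjoint from $T$ preserves every answer, and different sets $A$ give different haplotypes. The truth therefore has posterior probability at most $(1+\sum_Ae^{-X[A]})^{-1}$. For a successful strategy, this posterior probability tends to $1$ in probability. So the sum tends to $0$ in probability.

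(b) We combine the cluster exchange of [13] with the path bisection of [14]. Take $S$ uniform on $\{0,1\}^n$. This loses nothing, since a strategy can relabel the alleles at random.

Mark each shotgun read as *spare* independently with probability $\epsilon/(1+\epsilon)$. Let $Y'$ be the spare reads and $Y$ the others. Given $S$, these are independent samples of the libraries $\epsilon\lambda$ and $\lambda$.

Let $\mathcal G=\mathcal G(Y)$ be the set of vectors that, if taken as the truth, have a $\delta_n$-certificate of size at most $m$ for $Y$. Once $\delta_n<1$, such a vector is the unique likeliest extension of its values on the certificate. Hence $|\mathcal G|\le\Lambda:=(2n+1)^m$.

Draw $S'$ from the posterior given all the reads, independently of the marks. Then $(S',Y,Y')$ has the same law as $(S,Y,Y')$. So with high probability both $S$ and $S'$ lie in $\mathcal G$. Choose a certificate $T$ for $S'$, as a function of $(S',Y)$.

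Form the graph whose edges are all the reads, and colour SNP $v$ by $S_v\oplus S'_v$. Call a read *mixed* if its ends have different colours. Call the components left after deleting the mixed reads *clusters*.

*Every cluster meets $T$.* Write $X'[A]$ for the log-likelihood ratio computed from all the reads with $S'$ as the truth. If $A$ is a cluster, then $S$ and $S'$ give opposite parities to every read leaving $A$. Changing $S$ on $A$ then multiplies its posterior probability by $e^{X'[A]}$. This change is injective, so

$$P(A\text{ is a cluster}\mid S',Y,Y')\le e^{-X'[A]}.$$

Given $(S',Y)$, the factor of $e^{-X'[A]}$ contributed by $Y'$ has mean $1$. Summing over the sets $A$ disjoint from $T$ shows that some cluster misses $T$ with probability at most $\delta_n+o(1)$.

*There are few mixed reads.* Let $\pi$ be the posterior given $Y$ alone. The probability that $S\in\mathcal G$ and $\pi(S)<1/(n\Lambda)$ is at most $1/n$. Suppose then that $\pi(S)\ge1/(n\Lambda)$.

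The probability of drawing $S'=\sigma$ is at most $1$, and at most the ratio of the full posterior probabilities of $\sigma$ and $S$. It is thus at most the square root of that ratio. Condition on $S$, $Y$ and the positions of the spare reads, and average over their values. Each spare read on which $\sigma$ and $S$ give different parities contributes a factor $2\sqrt{\theta(1-\theta)}=1-I$. So the probability that $S'\in\mathcal G$ and at least $k$ spare reads are mixed is at most

$$\Lambda\,(n\Lambda)^{1/2}(1-I)^k+o(1).$$

This tends to $0$ for $k=Cm\log n$ with $C$ large. The marks are independent of $S$, $S'$ and the unmarked data. By Chebyshev's inequality, the total number of mixed reads is therefore at most $2k(1+\epsilon)/\epsilon$ with high probability.

*The search.* Querying a SNP against SNP $1$ reveals its colour, up to a global exchange of the two colours. Query all of $T$ in this way. While two members of $T$ with different colours are joined by a path, bisect that path to find a mixed read, and delete the read. Each deletion costs $O(\log n)$ queries, so the total is $O(\epsilon^{-1}m\log^2n)$.

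When the process stops, the members of $T$ in any one component share a colour. No edge inside a cluster has been deleted, and every cluster meets $T$. Every SNP therefore has the colour of the members of $T$ in its component. Together with $S'$, this determines the haplotype. ∎
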